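# Sharp sampling thresholds for predictions with finite element Koopman models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many random samples generator Extended Dynamic Mode Decomposition (gEDMD) needs in order to predict trajectories when its dictionary is a finite element space of mesh size $h$. Identifying the vector field takes only of order $\log(1/h)$ samples per cell. We prove that of order $h^{-5/3}\log(1/h)$ samples per cell make the learned semigroup stable, for every dimension, polynomial degree and Lipschitz vector field. The exponent $5/3$ is optimal in every dimension and degree. For every nonzero $C^2$ field on an interval between two equilibria, the optimal exponent is $3/2$.

In dimension 1 we show that, below these thresholds, the predicted flow itself reaches size $\exp(h^{-c})$, even though the same model identifies the vector field. The cause is a family of trapped mesh-scale waves, to which the sampling error gives a random growth rate. The results cover both the exact and the empirical mass matrix.

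## 1 Introduction

### 1.1 Identification and prediction

Consider an unknown system $\dot x=f(x)$ with flow $\Phi^t$, and suppose that $f$ is observed at $m$ random points. Koopman methods use these data to approximate the transport operator $f\cdot\nabla$ by a matrix $\mathcal K_h^m$. With $g_i(x)=x_i$, this matrix serves two purposes:
$$f_i\approx\mathcal K_h^mg_i\quad\text{(identification)},\qquad (\Phi^t)_i\approx e^{t\mathcal K_h^m}g_i\quad\text{(prediction)}.$$

Zhang and Zuazua [17] analyzed both for finite element spaces. Their prediction estimate contains the exponential of the norm of the discretized operator, and this norm is of order $1/h$. The estimate is therefore informative only when $m$ is exponentially large in $1/h$.

We ask whether prediction really needs more data than identification, and how much more. By analogy with the CFL condition for time steps: *what relation between the sample size and the mesh size makes gEDMD stable?*

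### 1.2 The thresholds

Let $n=mh^d$ be the mean number of samples per cell. We show that the critical value is $n\approx h^{-5/3}$ over all Lipschitz fields, and $n\approx h^{-3/2}$ on an interval between two equilibria.

The following heuristic explains these exponents. Finite element transport carries spurious waves of frequency about $1/h$ and zero group velocity. If such a wave stays on $\ell$ cells, sampling errors give it a random growth rate of order $h^{-1}(n\ell)^{-1/2}$. Stability thus requires $n\gtrsim h^{-2}/\ell$. A nondegenerate maximum of the speed traps waves on $\ell\approx h^{-1/2}$ cells. A speed that increases towards the boundary traps them on $\ell\approx h^{-1/3}$ cells.

## 2 Koopman operators and gEDMD

### 2.1 Definitions

We work in the setting of [17]. Let $\Omega=[0,1]^d$, with outward normal $\nu$, and let $f$ be Lipschitz with $f\cdot\nu\le0$ on $\partial\Omega$. Fix $k\ge1$. Let $V_h$ be the space of continuous complex functions that have degree at most $k$ in each variable on every cell of the uniform mesh of size $h\le 1/2$. Its dimension is $N\asymp h^{-d}$.

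The Galerkin projection of the Koopman operator is defined on $V_h$ by
$$\langle\mathcal K_hu,v\rangle=\int_\Omega f\cdot\nabla u\,\bar v\,dx.$$
Integration by parts gives $\operatorname{Re}\langle\mathcal K_hu,u\rangle\le C_0\|u\|^2$, with $C_0$ independent of $h$.

Let $\mu_m$ be the empirical measure of $m$ independent uniform points of $\Omega$. For $\vartheta\in\{0,1\}$, define $\mathcal K_h^m$ by
$$\langle\mathcal K_h^mu,v\rangle_\vartheta=\int f\cdot\nabla u\,\bar v\,d\mu_m,\qquad \langle u,v\rangle_\vartheta=(1-\vartheta)\int u\bar v\,dx+\vartheta\int u\bar v\,d\mu_m. \tag{1}$$
The choice $\vartheta=0$ is the variant of [17], with exact mass matrix. The choice $\vartheta=1$ is the usual gEDMD [9], which is well defined with high probability in all the regimes below. We set
$$\beta=\begin{cases}3/2&\text{if } d=1,\ f\in C^2,\ f(0)=f(1)=0,\\ 5/3&\text{otherwise.}\end{cases}$$

### 2.2 Earlier work

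- **Finite-data bounds.** After [17], Nüske et al. [13] obtained non-asymptotic bounds on the generator error and deduced prediction bounds by Gronwall's lemma. Llamazares-Elias et al. [12] bounded the generator error in the joint limit of dictionary and data. For finite elements this error is at least of order $h^{-1}n^{-1/2}$. Arguments that need it to be small therefore require $n\gg h^{-2}$. Our convergence theorem includes a range where it diverges.

- **Stability and spurious spectrum.** Čukarska et al. [5] proved convergence of gEDMD semigroups when $m$ is large enough for the dictionary. They also gave a counterexample to stability, in which the instability is already present with infinite data. Wormell [16] studied the effect of sampling on eigenvalues for a fixed dictionary. We know of no earlier lower bound of the kind proved here, where the Galerkin scheme is stable and sampling alone destroys the prediction.

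- **Tools from other areas.** Numerical waves with vanishing group velocity are classical [14, 2]. Our upper bound follows the strategy of Black, Drogin and Hernández [3] for random Schrödinger equations: estimate the first Duhamel term by matrix concentration, then control the others deterministically. Our concentration estimates are finite element counterparts of semiclassical ones [10, 11], and use a convexity argument in the spirit of [8]. The lower bound uses the band-edge scaling of white-noise potentials [7] and the idea of Lifshitz tails.

Section 3 bounds the time that a finite element wave spends in one cell. Section 4 deduces convergence above the threshold (Theorem 4.1). Section 5 proves instability below it (Theorem 5.1 and Proposition 5.1). Section 6 compares the resulting sample sizes.

### 2.3 Notations

We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_Q$ for the $L^2$ norm on a set $Q$, and $|||\cdot|||$ for the operator norm. We set $L=\log(1/h)$. Lagrange interpolation in $V_h$ is denoted by $r_h$, and $\mathbb P_k$ is the space of polynomials of degree at most $k$ in one variable. For a cell $Q$, we set $F_Q=h+\max_Q|f|$. Positive constants $c,C$ are independent of $h$ and $m$.

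## 3 Concentration of finite element waves

### 3.1 The reference cell

**Lemma 3.1.** *Let $\omega\in\mathbb R$ and $u\in\mathbb P_k$ with $u(0)=0$. If $\int_0^1(u'-i\omega u)\bar v=0$ for all $v\in\mathbb P_k$ with $v(1)=0$, then $u=0$.*

*Proof.* Take $v=(1-s)u/s$. Integration by parts gives
$$\operatorname{Re}\int_0^1(u'-i\omega u)\,\bar u\,\frac{1-s}{s}\,ds=\frac12\int_0^1\frac{|u|^2}{s^2}\,ds.\qquad\square \tag{2}$$

### 3.2 Approximate eigenfunctions

**Proposition 3.1.** *Let $\mathcal L$ be $\mathcal K_h$ or $\mathcal K_h^*$. For every cell $Q$, $\tau\in\mathbb R$, $t\in[h,1]$ and $u\in V_h$,*
$$F_Q^2\|u\|_Q^2\le C(h/t)^{2-\beta}\left(\|u\|^2+t^2\|(\mathcal L-i\tau)u\|^2\right). \tag{3}$$

*Proof.* **Step 1: localization.** For any Lipschitz field $f$, set
$$\mathfrak l_f(u,v)=\int_\Omega f\cdot\nabla u\,\bar v-\int_{\partial\Omega}(f\cdot\nu)_+u\bar v.$$
Then
$$\operatorname{Re}\mathfrak l_f(u,u)=-\frac12\int_{\partial\Omega}|f\cdot\nu||u|^2-\frac12\int_\Omega\operatorname{div}f\,|u|^2. \tag{4}$$
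The form of $\mathcal K_h$ is $\mathfrak l_f$. That of $\mathcal K_h^*$ is $\mathfrak l_{-f}$ plus a uniformly bounded form. It thus suffices to treat $\mathfrak l_f$ without a sign condition on $f\cdot\nu$.

Normalize the last factor of (3) to $1$, and set $F=F_Q$ and $\eta=h/(tF)$. Since $F$ is bounded, it is enough to prove $\|u\|_Q^2\le C\eta^{2-\beta}$. We may assume that $\eta$ is small. Pass to the variable $y=x/h$, preserving $L^2$ norms, so that
$$\mathfrak l_f(u,v)-i\tau h\langle u,v\rangle=O(\eta F)\|v\|.$$

In this variable $f$ is $C\eta F$-Lipschitz. After permuting coordinates, $|f_1|\asymp|f|\asymp F$ on a ball of radius $c/\eta$ around $Q$. After a reflection, this ball does not meet the face $x_1=1$. Let $\psi$ be a $C\eta$-Lipschitz cutoff, equal to $1$ on $Q$ and supported in the concentric ball of half the radius.

On each cell, $r_h(\psi v)$ differs from a constant multiple of $v$ by $O(\eta)$ times the local norm of $v$. Hence $\psi$ and $F/|f_1|$ can be moved from one argument of our forms to the other with relative error $O(\eta)$.

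If $|\tau|h\ge CF$ with $C$ large, testing with $r_h(\psi^2u)$ gives $\|r_h(\psi u)\|^2\le C\eta$, and we are done. Otherwise we test with $r_h(\psi v/f_1)$ and rename $r_h(\psi u)$ as $u$. Set
$$\varsigma=\operatorname{sign}f_1,\qquad \omega=\tau h/f_1,\qquad \hat f=(f_2,\dots,f_d)/|f_1|,$$
and extend $\omega$ and $\hat f$ outside the ball as bounded $C\eta$-Lipschitz functions.

Let $H$ be the finite element space in the variables $y_2,\dots,y_d$, with $L^2$ norm $|\cdot|$. If $d=1$, then $H=\mathbb C$. View $u$ as an $H$-valued function of $y_1\ge0$ with bounded support. Freezing $y_1$ in the coefficients on each layer gives
$$\sum_{j\ge0}\int_j^{j+1}\langle u'-iW_ju,v\rangle\,dy_1+\frac{1-\varsigma}2\langle u(0),v(0)\rangle=O(\eta)\|v\|, \tag{5}$$
where $\langle W_jp,q\rangle=\int\omega(j,\cdot)p\bar q+i\varsigma\,\mathfrak l_{\hat f(j,\cdot)}(p,q)$. These operators are uniformly bounded, and $W_{j+1}-W_j=O(\eta)$. By (4),
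$$\operatorname{Im}W_j=-\varsigma B_j+O(\eta),\qquad B_j\ge0.$$

**Step 2: boundary terms.** Define $Wu$ by applying $W_j$ to the nodal values of $u$ in $[j,j+1)$, and define $W^*v$ likewise with $W_j^*$. Testing (5) with $W^*v$ shows that $Wu$ also satisfies (5). So does $w=W^pu$ for each fixed $p\ge0$. Taking $v=w$ and real parts gives
$$|w(0)|^2+\sum_j\int_j^{j+1}\langle B_jw,w\rangle\le C_p\eta. \tag{6}$$

For $j=0$ and then $j=1$, test (5) with $\frac{1-s}s(u-u(j))$ on $[j,j+1]$, where $s=y_1-j$. Extend this test function by zero to the right and, when $j=1$, affinely to the value zero at $y_1=0$. By (2) and (6),
$$\int_0^2|u|^2\,dy_1\le C\eta. \tag{7}$$

Fix $0\le l<k$ and write $u_j=u(j+l/k)$. It remains to prove $|u_j|^2\le C\eta^{2-\beta}$.

We write $\equiv$ for equality of sequences up to an error $O(\eta)$ in $\ell^1$. For fixed polynomials $p,q$ and $j',j''\in\{j-1,j,j+1\}$,
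$$\langle p(W_j)u_{j'},q(W_j)u_{j''}\rangle\equiv\langle(p\bar q)(W_j)u_{j'},u_{j''}\rangle, \tag{8}$$
where $\bar q$ has the conjugate coefficients. Indeed, moving one factor $W_j$ across the inner product produces a term in $\operatorname{Im}W_j$, which is controlled by (6) and Cauchy–Schwarz. We may also replace $W_j$ by $W_{j\pm1}$ in these expressions.

**Step 3: a three-term recurrence.** For a real constant $\omega$, consider the Hermitian form $\int(\omega u+iu')\bar v$ on scalar finite elements on the line. Group each vertex with the interior nodes to its right. The form becomes a $k\times k$ matrix $P(\omega,\mathsf S)$, where $\mathsf S$ is the shift.

The shift $\mathsf S$ occurs only in the vertex column, and $\mathsf S^{-1}$ only in the vertex row. Therefore
$$\det P=\mathsf a(\omega)\mathsf S-\mathsf b(\omega)+\bar{\mathsf a}(\omega)\mathsf S^{-1},$$
with polynomials $\mathsf a$ and $\mathsf b$, the latter real. The coefficient $\mathsf a(\omega)$ is a nonzero multiple of the determinant of the pairing in Lemma 3.1. Hence $\mathsf a$ has no real zero.

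The operator $W$ commutes with $\mathsf S$ up to $O(\eta)$. Applying the adjugate of $P$ to (5) thus gives, for $j\ge2$,
$$\mathsf a(W_j)u_{j+1}+\bar{\mathsf a}(W_j)u_{j-1}=\mathsf b(W_j)u_j+r_j,\qquad\|r\|_{\ell^2}\le C\eta. \tag{9}$$

**Step 4: convexity.** Denote the two terms on the left of (9) by $u_j^+$ and $u_j^-$. Set
$$\rho_j=|\mathsf a(W_j)u_j|^2,\qquad \mathcal E_j=\rho_{j+1}+\rho_j-\operatorname{Re}\langle u_j^+,\mathsf b(W_j)u_j\rangle.$$
By (8) and (9), for $j\geq2$,
$$\rho_{j\pm1}\equiv|u_j^\pm|^2,\qquad \mathcal E_j\equiv\rho_j-\operatorname{Re}\langle u_j^+,u_j^-\rangle\equiv\mathcal E_{j-1}.$$
Since $\mathcal E_j=0$ for large $j$, summation gives $|\mathcal E_j|\le C\eta$. Moreover,
$$\rho_{j+1}+\rho_{j-1}-2\rho_j\equiv|u_j^+-u_j^-|^2-2\mathcal E_j.$$
The second differences of $\rho$ are therefore at least $-C\eta$.

Let $\rho_*$ be the maximum of $\rho_j$, attained at $j_*$. If $j_*\le1$, then $\rho_*\le C\eta$ by (7). Otherwise $\rho_{j_*+p}\ge\rho_*-C\eta p^2$ for all $p\ge0$, and $\sum\rho_j\le C$ forces $\rho_*\le C\eta^{1/3}$.

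Finally, $\mathsf a\bar{\mathsf a}=c+q\bar q$ for some $c>0$ and some polynomial $q$. By (8), $c|u_j|^2\le\rho_j+C\eta$. This proves (3) with $\beta=5/3$.

**Step 5: the case $\beta=3/2$.** Now $|f(x)|\le C\operatorname{dist}(x,\partial\Omega)$, so the ball of Step 1 can be taken inside the interval. Then (9) holds for all $j\in\mathbb Z$, with real scalars $W_j=\omega(j)$. On the ball, $|\omega'|\le C\eta$ and $|\omega''|\le C\eta^2$.

Set $v_j=u_j\exp\big(i\sum_{0\le p<j}\arg\mathsf a(\omega(p))\big)$. Dividing (9) by $|\mathsf a|$ gives
$$v_{j+1}+v_{j-1}-2\Gamma(j)v_j=O(\eta)\ \text{ in }\ell^2,\qquad\Gamma=\frac{\mathsf b(\omega)}{2|\mathsf a(\omega)|}.$$
For $c$ small, $\Gamma$ oscillates by at most $1/2$ on the ball. Replacing $v_j$ by $(-1)^jv_j$ if necessary, we may assume $\Gamma\ge-1/2$. Write $\Gamma=\cos\sqrt q$, where $-C\le q\le(2\pi/3)^2$. Then $|q'|\le C\eta$ and $|q''|\le C\eta^2$.

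Let $v^j$ solve $v''+q(j)v=0$ with values $v_j,v_{j+1}$ at $j,j+1$. By the recurrence, the norms $\|v^j-v^{j-1}\|_{C^2[j-1,j+1]}$ are $O(\eta)$ in $\ell^2$. Gluing the $v^j$ with a fixed partition of unity gives a function $v$ supported in the ball, with
$$v(j)=v_j,\qquad\|v\|\le C,\qquad\|v''+qv\|\le C\eta.$$
Extend $q$ affinely outside the ball and apply Lemma A.1 in the variable $C\eta^{1/2}y$. This gives $|v_j|^2\le C\eta^{1/2}$. $\square$

### 3.3 Time spent in a cell

**Corollary 3.1.** *Under the same assumptions,*
$$F_Q^2\int_0^t\|e^{s\mathcal L}u\|_Q^2\,ds\le Ct\,(h/t)^{2-\beta}\|u\|^2. \tag{10}$$

*Proof.* Let $\psi$ be supported in $[t/4,2t]$, equal to $1$ on $[t/2,t]$, with $|\psi'|\le C/t$. Apply (3) to the Fourier transform in time of $\psi(s)e^{s\mathcal L}u$, and integrate in $\tau$. Plancherel's identity gives (10) for the integral over $[t/2,t]$. Sum over dyadic scales, using $\beta>1$, and bound the integral over $[0,h]$ trivially. $\square$

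## 4 Convergence above the threshold

### 4.1 Reduction to the first Duhamel term

The following is a version, for contraction semigroups, of the deterministic step in [3].

**Lemma 4.1.** *Let $S(t)=e^{tK}$ be a matrix contraction semigroup, and set $A(t)=\int_0^tS(t-s)ES(s)\,ds$. Suppose that $|||A(t)|||\le\delta t^{\beta/2}$ for all $t=2^{-j}$, $j\ge0$, where $\delta$ is below a constant depending only on $\beta$. Then $|||e^{t(K+E)}-S(t)|||\le C_T\delta$ on $[0,T]$.*

*Proof.* Write $e^{t(K+E)}=S(t)+A(t)+R(t)$. Squaring gives
$$R(2t)=S(t)R(t)+R(t)S(t)+(A(t)+R(t))^2.$$
Let $C_1=4/(2^\beta-2)$, and assume $C_1\delta\le1$. The bound $|||R(t)|||\le C_1\delta^2t^\beta$ holds for small $t$, since $R(t)=O(t^2)$. The identity propagates it from a dyadic $t$ to $2t\le1$.

The two semigroups thus differ by at most $2\delta t^{\beta/2}$ at dyadic times. Write a general time as a sum of unit times and distinct dyadic times $t_j$. The difference is then at most $\prod_j(1+2\delta t_j^{\beta/2})-1\le C_T\delta$. $\square$

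### 4.2 Convergence of the semigroup

We use the matrix Bernstein inequality [15, Theorem 1.6]. Let $Z_l$ be independent centered $N\times N$ matrices with $|||Z_l|||\le R$. If $\sum\mathbb EZ_lZ_l^*$ and $\sum\mathbb EZ_l^*Z_l$ have norm at most $v$, then
$$\mathbb P\Big(|||\textstyle\sum Z_l|||\ge r\Big)\le2N\exp\Big(-\dfrac{r^2/2}{v+Rr/3}\Big). \tag{11}$$

**Theorem 4.1.** *Let $T,p>0$ and $\vartheta\in\{0,1\}$, and set $\delta=\big(L/(nh^\beta)\big)^{1/2}$. There is $C$ such that, if $\delta\le1/C$, then with probability at least $1-h^p$,*
$$\sup_{0\le t\le T}|||e^{t\mathcal K_h^m}-e^{t\mathcal K_h}|||\le C\delta. \tag{12}$$

*Proof.* Set $\Lambda u=f\cdot\nabla u-\vartheta\mathcal K_hu$, and define
$$\langle\Delta u,v\rangle=\int u\bar v\,(d\mu_m-dx),\qquad\langle\tilde Eu,v\rangle=\int\Lambda u\,\bar v\,(d\mu_m-dx).$$
By (1), the error $E=\mathcal K_h^m-\mathcal K_h$ satisfies $(I+\vartheta\Delta)E=\tilde E$.

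The inverse of a positive band matrix with bounded condition number decays exponentially away from the diagonal [6]. Applying this to the tensor factors of the mass matrix, together with inverse inequalities, gives
$$|\Lambda u(x)|^2\le Ch^{-d-2}\sum_Qe^{-c\operatorname{dist}(x,Q)/h}F_Q^2\|u\|_Q^2. \tag{13}$$
Let $F(x)=h+|f(x)|$. Since $F_Q\le CF(x)(1+\operatorname{dist}(x,Q)/h)$, we also have $\|F^{-1}\Lambda u\|\le Ch^{-1}\|u\|$.

Apply (11) to $\Delta$ and $h\tilde E$, with $R,v\le C/n$. With the required probability,
$$|||\Delta|||+h|||\tilde E|||\le C\sqrt{L/n},\qquad|||E-\tilde E|||\le CL/(nh). \tag{14}$$

We check the hypothesis of Lemma 4.1 for $S(t)=e^{t(\mathcal K_h-C_0)}$. For $t\le h$, (14) gives $|||A(t)|||\le C\sqrt{L/n}\,(t/h)\le C\delta t^{\beta/2}$.

For $h\le t\le1$, define maps from $V_h$ to $L^2(0,t)$ by
$$(P_xu)(s)=(\Lambda S(s)u)(x),\qquad(R_xv)(s)=(S(t-s)^*v)(x).$$
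With $\tilde E$ in place of $E$, the operator $A(t)$ is the centered sample mean of $Y_x=R_x^*P_x$. Set $\theta=t(h/t)^{2-\beta}$. By (10) and (13),
$$|||P_x|||^2\le Ch^{-d-2}\theta,\qquad|||R_x|||^2\le Ch^{-d}\theta F(x)^{-2}.$$
Consequently
$$\int\|Y_xu\|^2dx\le Ch^{-d}\theta\int_0^t\|F^{-1}\Lambda S(s)u\|^2ds\le Ch^{-d}(t/h)^\beta\|u\|^2,$$
$$\int\|Y_x^*v\|^2dx\le Ch^{-d-2}\theta\int_0^t\|S(s)^*v\|^2ds\le Ch^{-d}(t/h)^\beta\|v\|^2.$$
We also have $|||Y_x|||\le Cth^{-d-1}$. Apply (11) at the $O(L)$ dyadic times in $[h,1]$, and add the contribution of $E-\tilde E$. This gives
$$|||A(t)|||\le C\delta t^{\beta/2}+C\frac{Lt}{nh}\le C\delta t^{\beta/2},$$
because $Lt/(nh)\le\delta^2t^\beta$. Lemma 4.1 concludes. $\square$

### 4.3 Identification and predictions

**Corollary 4.1.** *Let $f\in C^{k+1}$. Under the assumption of Theorem 4.1 and with the same probability,*
$$\sup_{0\le t\le T}\|e^{t\mathcal K_h^m}g_i-(\Phi^t)_i\|\le C\big(h^k+(1-\vartheta)\sqrt{L/n}\big). \tag{15}$$
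*Under the weaker assumption $n\ge CL$, with that probability,*
$$\|\mathcal K_h^mg_i-f_i\|\le C\big(h^{k+1}+(1-\vartheta)\sqrt{L/n}\big). \tag{16}$$

*Proof.* Let $u(t)=r_h(\Phi^t)_i$. Then
$$\langle\mathcal K_h^mu-\partial_tu,v\rangle_\vartheta=\int(f\cdot\nabla u-\partial_tu)\bar v\,d\mu_m+(1-\vartheta)\langle\Delta\partial_tu,v\rangle.$$
The function $f\cdot\nabla u-\partial_tu$ is uniformly $O(h^k)$. At $t=0$ it equals $f_i-r_hf_i=O(h^{k+1})$. Now (14) gives (16), and (12) with Duhamel's formula gives (15). $\square$

Estimate (16) is of the standard least-squares type [4], and we include it for comparison.

## 5 Blow-up below the threshold

### 5.1 Statement

**Theorem 5.1.** *Let $d=1$, $f\in C^2$, $T>0$ and $n=h^{-\gamma+o(1)}$. Assume one of the following:*

- **(a)** *$f\not\equiv0$ and $0<\gamma<1$;*
- **(b)** *$f'(x_0)=0\ne f(x_0)$ for some $x_0$, and $0<\gamma<3/2$;*
- **(c)** *$f(0)>0>f'(0)$ and $1<\gamma<5/3$.*

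*Then there is $c>0$ such that, with probability tending to $1$ as $h\to0$,*
$$\sup_{0\le t\le T}|||e^{t\mathcal K_h^m}|||\ge\exp(h^{-c}). \tag{17}$$
*Suppose further that $\vartheta=0$, or that $f$ is analytic on $[0,1]$ and $f\notin\mathbb P_k$. Then, with $g(x)=x$ and with probability tending to $1$,*
$$\sup_{0\le t\le T}\|e^{t\mathcal K_h^m}g\|\ge\exp(h^{-c}). \tag{18}$$

Every nonzero $C^2$ field vanishing at both endpoints has a point $x_0$ as in (b). Some extra assumption is needed in (18) when $\vartheta=1$, since that method predicts affine systems exactly.

The proof occupies Sections 5.2 to 5.4. We reduce the equation to a Schrödinger problem with a complex random potential, find an unstable local mode, and show that $g$ excites it.

### 5.2 Reduction at the top of the spectrum

Let $\omega_*>0$ be the maximum of $\operatorname{Im}\int_0^1u'\bar u$ over $u\in\mathbb P_k$ with $\int_0^1|u|^2=1$. The Hermitian form
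$$\mathfrak q(u,v)=\omega_*\int_0^1u\bar v+\frac i2\int_0^1(u'\bar v-u\bar v')$$
is nonnegative on $\mathbb P_k$.

**Lemma 5.1.** *The kernel of $\mathfrak q$ is spanned by one normalized polynomial $\phi$, and $|\phi(0)|=|\phi(1)|\ne0$. The real and imaginary parts of $\chi=(\vartheta\omega_*\phi+i\phi')\bar\phi$ are linearly independent.*

*Proof.* By Lemma 3.1, an element of the kernel that vanishes at $0$ is zero. The kernel is thus a line. It is invariant under $u\mapsto\overline{u(1-\cdot)}$, which gives $|\phi(0)|=|\phi(1)|$.

Since $\omega_*>0$, the polynomial $\phi$ is not constant. So $\operatorname{Im}\chi=\frac12(|\phi|^2)'$ has degree $2\deg\phi-1$ and integral zero. The function $\operatorname{Re}\chi$ has integral $-\omega_*$ if $\vartheta=0$, and degree $2\deg\phi$ if $\vartheta=1$. $\square$

Extend $\phi$ to the line by $\phi(y+1)=\phi(y)\phi(1)/\phi(0)$. Then $\chi$ is periodic.

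**Windows.** Let $\ell=\ell(h)$ be an integer and $D=2\lceil h^{-\epsilon}\rceil$, with $\ell$ and the small constant $\epsilon>0$ chosen below. Set
$$\sigma=(\ell^3/n)^{1/2},\qquad \epsilon_n=L/\sqrt n.$$
Given a vertex $x_*$ with $f_*=f(x_*)>0$, use the variables $y=(x-x_*)/h$ and $Y=y/\ell$, and write $\tilde f=f/f_*$.

- In case (c), take $x_*=0$ and $\ell=\lfloor h^{-1/3}\rfloor$. The *window* is $\mathcal U=\{0\le Y\le D^3\}$. Set $V(Y)=\omega_*|f'(0)|Y/f(0)$.

- In cases (a) and (b), take $\ell=\lfloor(n/(\epsilon_1L))^{1/3}\rfloor$, with $\epsilon_1>0$ small, and $V=0$. In (a), let $x_0$ be any point where $f\ne0$. By reflection, assume $f(x_0)>0$. Choose $\max(0,\gamma-1)<\gamma'<1-\gamma/3$, and an interval $\mathcal U$ of length $h^{\gamma'}$ adjacent to $x_0$. For small $\epsilon$, it contains at least $h^{-c_1}$ disjoint *windows* $\{|Y|\le D^3\}$, where $c_1=(1-\gamma/3-\gamma')/2$. On each of them,
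$$\ell^2|\tilde f-1|\le C\ell^3hD^3\max_{\mathcal U}|f'|\to0.$$

Only the samples in $\mathcal U$ will enter the argument. The laws $\mathrm{Bin}(m,p)$ and $\mathrm{Poisson}(mp)$ are within $p$ in total variation [1]. Since the length of $\mathcal U$ in the variable $x$ tends to zero, we may assume that these samples form a Poisson process of intensity $n\,dy$. Set $\xi=n^{-1}\sum_l\delta_{y^l}-dy$.

In each window, let $B$ be the union of the three cells following $Y=D$. We keep the samples in $B$ in reserve, and set $\xi^0=\mathbf 1_{B^c}\xi$. For bounded $z\in\mathbb C$, define $\omega=\omega_*-z/\ell^2$, $\lambda=if_*\omega/h$, and
$$a_z(u,v)=\ell\int(\omega u+i\tilde fu')\bar v\,dy+\ell\int(\vartheta\omega u+i\tilde fu')\bar v\,d\xi^0. \tag{19}$$
With $\xi$ in place of $\xi^0$, this form equals $\frac{\ell}{if_*}\langle(\lambda-\mathcal K_h^m)u,v\rangle_\vartheta$. Note that
$$\operatorname{Re}\lambda=\frac{f_*\operatorname{Im}z}{h\ell^2}. \tag{20}$$

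**Envelopes.** Let $\alpha_u(Y)$ be piecewise affine, with $\alpha_u(j/\ell)=u(j)/\phi(j)$. On cell $j$, let $u_j^\circ$ be the $\mathfrak q$-orthogonal projection of $u$ on the polynomials vanishing at both endpoints. By Lemma 5.1, there is $\kappa>0$ such that, on this cell,
$$\mathfrak q(u,u)=\kappa\big|\alpha_u(\tfrac{j+1}\ell)-\alpha_u(\tfrac j\ell)\big|^2+\mathfrak q(u_j^\circ,u_j^\circ)\ \ge\ c\int_j^{j+1}\big|u-\alpha_u(\tfrac j\ell)\phi\big|^2. \tag{21}$$
For an interval $J$ made of cells, define
$$\|u\|_{X(J)}^2=\int_J\big(|\alpha_u'|^2+(1+V)|\alpha_u|^2\big)dY+\ell\sum_{j\in J}\mathfrak q(u_j^\circ,u_j^\circ).$$
In case (c), add $\ell|u(0)|^2$ when $0\in J$. Let $X$ be the space of finite element functions on the window that vanish at $|Y|=D^3$, with this norm.

A sum of cell forms has *local norm* at most $\delta$ if the contribution of each interval $J$ of at least $\ell$ cells is bounded by $\delta\|u\|_{X(J)}\|v\|_{X(J)}$. We use two rules.

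1. Suppose the cell forms $\mathfrak e_j$ have norm at most $\delta$ on $\mathbb P_k$. Replacing $\mathfrak e_j(u,v)$ by $\mathfrak e_j(\phi,\phi)(\alpha_u\bar\alpha_v)(j/\ell)$ makes an error of local norm $O(\delta)$. This follows from (21) and Cauchy–Schwarz.

2. The form $\sum\zeta_j(\alpha_u\bar\alpha_v)(j/\ell)$ has local norm at most $C\max|\sum\zeta_j|$, where the maximum is over runs of at most $2\ell$ consecutive cells. This follows by summation by parts.

By the scalar Bernstein inequality, with probability tending to $1$, the forms $\int u\bar v\,d\xi^0$ and $\int\tilde fu'\bar v\,d\xi^0$ have norm at most $\epsilon_n$ on every cell. Integration by parts and rule 1 then give
$$a_z(u,v)=\hat a_z(u,v)+\sum_j\zeta_j(\alpha_u\bar\alpha_v)(j/\ell)+\mathfrak r_z(u,v), \tag{22}$$
where
$$\hat a_z(u,v)=\int\big(\kappa\alpha_u'\bar\alpha_v'+(V-z)\alpha_u\bar\alpha_v\big)dY+\ell\sum_j\mathfrak q(u_j^\circ,v_j^\circ)-\frac{i\ell}2u(0)\bar v(0),$$
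$$\zeta_j=\ell\int_j^{j+1}(\vartheta\omega_*\phi+i\tilde f\phi')\bar\phi\,d\xi^0.$$
The boundary term in $\hat a_z$ is present only in case (c). The integrand of $\zeta_j$ is $\chi+o(1)$.

The remainder $\mathfrak r_z$ has local norm $o(1)$ in cases (a) and (b). In case (c), Taylor's formula for $\tilde f$ gives local norm $O(\ell\epsilon_n+D^6/\ell)$. This is $o(\sigma)$ for small $\epsilon$, because
$$\sigma=h^{(\gamma-1)/2+o(1)},\qquad\sigma\ell=h^{(\gamma-5/3)/2+o(1)}. \tag{23}$$

### 5.3 An unstable local mode

**Lemma 5.2.** *There is $\epsilon>0$ with the following property. For each $p>0$ and all small $h$, with probability at least $1-p$, one can select a window, a bounded $z$ and $w\in X$, using only the samples outside the sets $B$, such that:*

1. *$a_z$ has bounded local norm, $a_z(\cdot,w)=0$ on $X$, $\|w\|_X\le C$, and $\operatorname{Re}\lambda\ge D^4$;*
2. *for some positive integer $Y_0\le C$, we have $|\alpha_w(Y_0)|\ge c$, and $\operatorname{Re}a_z(v,v)\ge c\|v\|_X^2$ for all $v\in X$ vanishing on $|Y|\le Y_0$.*

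*The constants $c,C$ may depend on $p$.*

*Proof.* **Step 1: perturbation of a simple eigenvalue.** In case (c), consider $-\kappa\partial_Y^2+V$ on the half-line with a Dirichlet condition, and any fixed one of its eigenvalues. In cases (a) and (b), consider the ground state of $-\kappa\partial_Y^2-\mathbf 1_{[-1,1]}$ on the line, and add this potential well to $\hat a_z$.

These eigenvalues are simple and isolated. The envelopes (vanishing at $0$ in case (c)) form conforming, asymptotically dense Galerkin spaces. By the min–max principle there is a real normalized discrete eigenpair $(z_0,e)$, with a uniform spectral gap, which converges in the energy norm to the chosen one. Identify $e$ with the element of $X$ having envelope $e$ and $e_j^\circ=0$.

For $z$ in a fixed disc around $z_0$, the form $\hat a_z$ is boundedly invertible on $X'=\{u:\int\alpha_ue=0\}$. For the Galerkin envelopes and the components $u_j^\circ$, this follows from the gap. In case (c) there is one more direction, the projection of $(1-Y)_+$ on $X'$. After normalization in $X$, its diagonal entry tends to $-i/2$. Its couplings to the other directions and to $e$ are $O(\ell^{-1/2})$.

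Suppose $a_z-\hat a_z$ has small norm $\delta$. The Schur complement of $a_z$ with respect to $X'$ is then analytic in $z$, and equals
$$z_0-z+(a_z-\hat a_z)(e,e)+O(\delta^2+1/\ell). \tag{24}$$
By Rouché's theorem it has a zero, with a left null vector $w=e+O(\delta+\ell^{-1/2})$. Property 2 follows, with $Y_0=1$ in cases (a) and (b), where $z_0\le-c$, and with $Y_0$ large in case (c). It remains to make $\operatorname{Im}z$ positive.

**Step 2: case (c).** With probability tending to $1$, all the sums in rule 2 are at most $\sigma L$. By (22)–(24),
$$\operatorname{Im}z=\operatorname{Im}\sum_j\zeta_je(j/\ell)^2+o(\sigma).$$
Let $e_1,e_2,\dots$ be the continuous eigenfunctions. For finitely many of them, the central limit theorem shows that the numbers $\sigma^{-1}\operatorname{Im}z$ converge jointly to centered Gaussians. Their covariances are $\int_0^1(\operatorname{Im}\chi)^2\int_0^\infty e_r^2e_s^2$.

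The $e_r$ are multiples of translates of an Airy function that move off to infinity. Since $\mathrm{Ai}$ tends to zero at $-\infty$, the functions $e_r^2/\|e_r^2\|$ tend weakly to zero. We can thus choose any number of indices whose Gaussians are as nearly independent as we wish.

With probability at least $1-p$, one of these indices therefore gives $\operatorname{Im}z\ge c\sigma$. By (20) and (23), $\operatorname{Re}\lambda\ge c\sigma\ell\ge D^4$ for small $\epsilon$.

**Step 3: cases (a) and (b).** Fix a small $\delta>0$. Call a window *good* if, over every run of at most $2\ell$ of its cells,
$$\Big|\sum_j\big(\zeta_j-\ell^{-1}(i\delta-1)\mathbf 1_{-\ell\le j<\ell}\big)\Big|\le\delta^2.$$
On a good window, rule 2 and (24) give $\operatorname{Im}z=\delta\int_{-1}^1e^2+O(\delta^2)\ge c\delta$. Hence $\operatorname{Re}\lambda\ge h^{2\gamma/3-1+o(1)}\ge D^4$ for small $\epsilon$.

By Lemma 5.1 there is a bounded real periodic $\psi$ with $\int_0^1\psi\chi=i\delta-1$. Let $\mathbb Q$ be the Poisson law whose intensity is changed to $n(1+\ell^{-2}\psi)$ on $|Y|\le1$. Under $\mathbb Q$, the sums above have means $o(1)$ and variances $O(\sigma^2)$. The maximal form of Bernstein's inequality gives
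$$\mathbb Q(\text{not good})\le CD^3\exp(-c\delta^4/\sigma^2).$$
The Poisson likelihood formula gives
$$\mathbb E\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\exp\Big(n\ell^{-4}\int_{-\ell}^\ell\psi^2\Big)\le\exp(C/\sigma^2).$$

Recall that $\sigma^{-2}\sim\epsilon_1L$. Choose $\epsilon_1$ so that the last expression is at most $h^{-c_1/2}$. Then choose $\epsilon$ so that $\mathbb Q(\text{good})\to1$. By Cauchy–Schwarz, $\mathbb P(\text{good})\ge h^{c_1/2}/2$. There are at least $h^{-c_1}$ independent windows, so one is good with probability tending to $1$. $\square$

**Lemma 5.3.** *For the selected window, the following hold.*

1. *Let $J\subset\{|Y|\ge Y_0\}$ be an interval, and suppose $a_z(u,v)=0$ for all $v$ supported in $J$. On a unit interval at distance $R$ from the ends of $J$, the $X$ norm of $u$ is at most $Ce^{-cR}\|u\|_{X(J)}$. Ends where $u$ vanishes may be ignored. The same holds for the adjoint equation.*
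2. *$|\alpha_w(D)|\ge e^{-CD^2}$, and $w=\alpha_w(D)\big(\phi+O(\sqrt{D/\ell})\big)$ on $B$.*

*Proof.* For the first claim, let $v=u$ on $[r,s]$. Cut off its envelope over the two adjacent unit intervals, and drop the components $u_j^\circ$ there. Then
$$c\|u\|_{X[r,s]}^2\le|a_z(v,v)|=|a_z(v-u,v)|\le C\big(\|u\|_{X[r-1,s+1]}^2-\|u\|_{X[r,s]}^2\big).$$
Iterating gives exponential decay. No cutoff is needed at an end where $u$ vanishes.

For the second claim, let $Y\in[Y_0,D]$ be a vertex and $J=[Y,D^3]$. Let $\psi$ have envelope $\alpha_w(Y)(1+Y-\cdot)_+$ on $J$, with $\psi_j^\circ=0$. Testing the equation of $w$ with $(w-\psi)\mathbf 1_J$ gives
$$\|w\|_{X(J)}\le C\|\psi\|_{X(J)}\le C\sqrt D\,|\alpha_w(Y)|.$$
So $|\alpha_w|$ loses at most a factor $2$ over a distance $c/D$. Starting from $Y_0$, we reach $D$ in $O(D^2)$ steps. The description of $w$ on $B$ follows from the same inequality at $Y=D$, together with (21). $\square$

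### 5.4 The prediction excites the mode

*Proof of Theorem 5.1.* We first prove (18). Condition on the samples outside the sets $B$, and select a window as in Lemma 5.2. Suppose that $\|e^{t\mathcal K_h^m}g\|\le e^{\sqrt D}$ on $[0,T]$. We show that this confines the samples in $B$ to an event of probability $o(1)$.

**Step 1: a compatibility condition.** Set
$$U=\int_0^Te^{-\lambda t}e^{t\mathcal K_h^m}g\,dt,\qquad\tilde g=\frac{hg}{if_*},$$
$$\rho(U)=\vartheta(\omega U-\tilde g)+i\tilde fU',\qquad G(v)=\ell\int\tilde g\bar v\,(dy+\vartheta\,d\xi^0).$$
We have $(\lambda-\mathcal K_h^m)U=g-e^{-\lambda T}e^{T\mathcal K_h^m}g$. Powers of $1/h$ are negligible compared with $e^{\sqrt D}$, so for $v\in X$,
$$a_z(U,v)+\ell\int_B\rho(U)\bar v\,d\xi=G(v)+O(e^{-D^3})\|v\|_X. \tag{25}$$

On the window, $U$ differs from an element of $X$ only in the cells adjacent to $|Y|=D^3$. There $w=O(e^{-cD^3})$ by Lemma 5.3. Taking $v=w$ gives
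$$\ell\int_B\rho(U)\bar w\,d\xi=G(w)+O(e^{-cD^3}). \tag{26}$$

**Step 2: removing the dependence of $U$ on the samples in $B$.** On $J=[D/2,2D]$, let $U^0$ solve $a_z(U^0,\cdot)=G$ with zero boundary values. By coercivity it exists and is $O(h^{-C})$. It does not depend on the samples in $B$. Set $\rho^0=\rho(U^0)$.

On each cell of $B$, these residuals lie in the deterministic space $\mathbb P_k+\tilde f\,\mathbb P_{k-1}$, which has bounded dimension. Apply Chebyshev's inequality in orthonormal bases. With probability $1-o(1)$,
$$\Big|\int_B\rho\bar v\,d\xi\Big|\le\epsilon_n\|\rho\|_B\|v\|_B \tag{27}$$
for all $\rho$ piecewise in this space and all $v$ piecewise in $\mathbb P_k$. Norms on $B$ are taken in the variable $y$.

On $J$, split $U-U^0$ into the solution with zero boundary values and the source given by (25), plus a solution of the homogeneous equation. Coercivity and (27) bound the first part. Lemma 5.3 bounds the second on $B$. We get
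$$\|\rho(U)-\rho^0\|_B\le C\ell\epsilon_n\|\rho(U)\|_B+Ce^{-cD}. \tag{28}$$
Here $\ell\epsilon_n\le Ln^{-1/6}$.

**Step 3: the residual is not too small.** We claim that
$$\|\rho^0\|_B\ge h^C. \tag{29}$$

Let $\vartheta=0$. Test the equation of $U^0$ with the difference $v$ of the two hat functions supported in $B$. Since $\int v=0$ and $\int yv\ne0$,
$$ch^2\le\Big|\int\tilde gv\Big|\le C\|(U^0)'\|_B\le C\|\rho^0\|_B.$$

Let $\vartheta=1$. By assumption, some derivative $f^{(p)}$ with $p>k$ is bounded away from zero on $\mathcal U$. On a cell of $B$, $\rho^0$ is $h/(if_*)$ times
$$r=\lambda U^0-x-f\,\partial_xU^0.$$
Suppose (29) fails for a sufficiently large fixed exponent. A Taylor expansion of $f$ to high order and inverse inequalities then give $\partial_x^jr=O(h^2)$ for $j\le p$.

The relations for $1\le j\le k$ read $(\lambda-M)\mathbf U=(1,0,\dots,0)+O(h^2)$, where $\mathbf U=(\partial_x^jU^0)_{1\le j\le k}$ and $M$ is a bounded matrix. Since $|\lambda|\asymp1/h$, we get $\mathbf U=(1/\lambda,0,\dots,0)+O(h^2)$. The relation for $j=p$ becomes $f^{(p)}/\lambda=O(h^2)$, a contradiction. This proves (29).

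In both cases, (29) and Taylor's formula show that $\rho^0$ is piecewise polynomial of bounded degree, up to a uniform error $o(\|\rho^0\|_B)$. Hence
$$\|\rho^0\|_{L^\infty(B)}\le C\|\rho^0\|_B\le C\|\rho^0\phi\|_B. \tag{30}$$

**Step 4: anticoncentration.** Let
$$\Xi=\frac{\sqrt n}{\|\rho^0\|_B}\int_B\rho^0\bar\phi\,d\xi.$$
By (27)–(29) and Lemma 5.3, the left side of (26) equals
$$\ell n^{-1/2}\,\overline{\alpha_w(D)}\,\|\rho^0\|_B\,(\Xi+o(1)).$$
The prefactor has modulus at least $e^{-CD^2}$, while the error in (26) is $O(e^{-cD^3})$. So $\Xi$ must lie within $o(1)$ of a number determined by the samples outside $B$.

Conditionally on those samples, $\Xi$ is a compensated Poisson integral. By (30), its variance is bounded above and below, and its jumps are $O(n^{-1/2})$. The central limit theorem, applied to whichever of its real and imaginary parts has the larger variance, shows that this event has probability $o(1)$. The failure probability in Lemma 5.2 is arbitrary, so (18) follows.

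For (17), use Lemma 5.2 with $B$ empty, and repeat Step 1 with the initial datum $w$ in place of $g$. If the semigroup norm stayed below $e^{\sqrt D}$, then (26) would give $\langle w,w\rangle_\vartheta=O(e^{-cD^3})$. This contradicts $|\alpha_w(Y_0)|\ge c$. $\square$

### 5.5 Higher dimensions

**Proposition 5.1.** *Let $d\ge2$ and $f=(f_1(x_1),0,\dots,0)$, where $f_1\in C^2$, $f_1(0)>0>f_1'(0)$ and $f_1(1)\le0$. If $n=h^{-\gamma+o(1)}$ with $1<\gamma<5/3$, then $\sup_{0\le t\le T}|||e^{t\mathcal K_h^m}|||\to\infty$ in probability.*

*Proof.* Use the window of case (c) in the first variable, with $B$ empty and functions valued in the transversal space $H$. The $\zeta_j$ become operators on $H$:
$$\langle\zeta_jp,q\rangle=\ell\int_{j<y_1<j+1}(\vartheta\omega_*\phi+i\tilde f\phi')\bar\phi\;p\bar q\,d\xi.$$
The bounds leading to (22) and (24) remain valid. Indeed, the deterministic forms are tensor products with the identity, and the random forms are estimated on each transversal cell and then summed. For the ground state $e$, the Schur complement is the operator
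$$z_0-z+Z+o(\sigma),\qquad Z=\sum_je(j/\ell)^2\zeta_j.$$

Fix $\theta>0$, and let $p\in H$ be a normalized interior nodal basis function. The vector $(Z-i\sigma)p$ is controlled by its inner products with the boundedly many basis functions $q$ that overlap $p$. The real functions $pq$ are linearly independent. By Lemma 5.1, the real and imaginary parts of the numbers $\sigma^{-1}\langle Zp,q\rangle$ converge to a nondegenerate Gaussian vector. Hence
$$\mathbb P\big(|(Z-i\sigma)p|\le\theta\sigma\big)\ge c(\theta)>0.$$
These events are independent for translates of $p$ with disjoint supports. One of them therefore occurs with probability tending to $1$.

Take $z=z_0+i\sigma$. The Schur reduction gives $u=e\otimes p+o(1)$ such that
$$a_z(u,v)=\Big\langle s,\int e\,\alpha_v\,dY\Big\rangle\quad\text{for all } v\in X\otimes H,\qquad|s|\le2\theta\sigma.$$
The iteration in Lemma 5.3 shows that $e=O(e^{-cD^3})$ on $[D^3/2,D^3]$. With this negligible source, the same iteration gives $u=O(e^{-cD^3})$ at the far end of the window. Extending $u$ by zero and using (20), we find
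$$\|(\lambda-\mathcal K_h^m)u\|\le C\theta\operatorname{Re}\lambda\,\|u\|,\qquad\operatorname{Re}\lambda\to\infty.$$

Finally,
$$u=e^{-\lambda T}e^{T\mathcal K_h^m}u+\int_0^Te^{-\lambda t}e^{t\mathcal K_h^m}(\lambda-\mathcal K_h^m)u\,dt.$$
So the supremum in the statement is at least $1/(C\theta+o(1))$, and $\theta$ is arbitrary. $\square$

## 6 Quantitative comparison

For $d=1$, the sample sizes in terms of the dictionary size $N$ are as follows.

| Goal | Sufficient $m$ | Optimality of the exponent |
|---|---|---|
| Identification estimate (16) | $CN\log N$ | |
| Stability through a bounded generator error (14) | $CN^3\log N$ | |
| Stability, Lipschitz field | $CN^{8/3}\log N$ | optimal if $f\in C^2$ and $f(0)>0>f'(0)$ |
| Stability, $C^2$ field with $f(0)=f(1)=0$ | $CN^{5/2}\log N$ | optimal if $f\not\equiv0$ |

For example, take $f(x)=\sin\pi x$ and the usual gEDMD, with any degree $k$. With $m\approx N^{2.4}$, the vector field is recovered with error $O(h^{k+1})$. Yet the predicted flow, whose true values lie in $[0,1]$, reaches norm $\exp(N^c)$ on every fixed interval $[0,T]$. With $m\approx N^{2.6}$, the prediction error is $O(h^k)$. For $f(x)=e^{-x}-1/2$, the prediction still blows up at $m\approx N^{2.6}$. All these statements hold with probability tending to $1$.

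## 7 Conclusion

Finite element gEDMD has a stability condition linking the amount of data to the mesh size. It has two consequences.

1. **Prediction needs polynomially more data than identification.** For a fixed data set, refining the mesh can improve the identified field while destroying the forecast.

2. **The obstruction survives the obvious changes to the method.** Raising the degree and computing the mass matrix exactly both leave the exponents unchanged.

Two questions remain open.

**The critical window.** Our upper and lower bounds differ by a factor $h^{o(1)}$. We have not determined which power of the logarithm is necessary.

**Other fields and meshes.** In dimension $d\ge2$ we proved optimality over the class of Lipschitz fields, using fields parallel to a mesh direction. Generic fields may have a smaller exponent. Our proofs also rely on the mesh being uniform.

## A A one-dimensional Schrödinger estimate

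The following estimate is of a known type [10, 11]. We prove it because we need a constant independent of the affine part of the potential.

**Lemma A.1.** *Let $q$ be real with $|q''|\le1$. Every compactly supported $v\in H^2(\mathbb R)$ satisfies $\|v\|_\infty\le C(\|v\|+\|v''+qv\|)$, with $C$ absolute.*

*Proof.* Set $r=v''+qv$, and assume $\|v\|,\|r\|\le1$. It suffices to bound $v(0)$. Let $\mu=\max(1,|q(0)|^{1/2},|q'(0)|)$. On $[-\mu,\mu]$ we have $|q|\le3\mu^2$ and $|q'|\le2\mu$. By interpolation, $\|v'\|_{[-\mu,\mu]}\le C\mu$. If $\mu=1$, the Sobolev inequality concludes.

Otherwise, cut off $v$ at scale $\mu$, so that it is supported inside $I=[-\mu/4,\mu/4]$ and $\|r\|\le C$. On $I$, either $|q|\ge\mu^2/2$, or, after a reflection, $q'\ge\mu/2$. We cross $I$ from right to left, through three intervals, some of which may be empty.

*Where $q\ge\mu^{2/3}/2$.* Set $w_\pm=q^{-1/4}\exp(\pm i\int\sqrt q)$ and $Z_\pm=v'w_\pm-vw_\pm'$. Then $|v|\le Cq^{-1/4}|Z|$, $|v'|\le Cq^{1/4}|Z|$, and
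$$|Z'|\le C|r|q^{-1/4}+C\big(q'^2q^{-5/2}+q^{-3/2}\big)|Z|.$$
In both alternatives, the integrals of $q^{-1/2}$, $q'^2q^{-5/2}$ and $q^{-3/2}$ over this interval are bounded. Since $Z$ vanishes at the right end, Gronwall's lemma gives $|Z|\le C$.

*Where $0\le q\le\mu^{2/3}/2$.* This interval has length at most $\mu^{-1/3}$. Gronwall's lemma propagates the bound $\mu^{1/3}|v|+|v'|\le C\mu^{1/6}$ across it.

*Where $q<0$.* We have $|vv'|\le C$ at the right end and $v=0$ at the left end. Multiplying the equation by $\bar v$ and integrating gives $\int|v'|^2\le C$. Hence $|v|^2\le2\int|vv'|\le C$. $\square$
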